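# The exact range of constant parameters in a parallel splitting algorithm for asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cho, Li and Kang studied an algorithm which averages the $n$th power of a mapping $S$ with finitely many forward-backward steps. Suppose that $S$ is asymptotically nonexpansive, with constants $\mu_n$ satisfying $\sum(\mu_n-1)<\infty$. We determine all constant parameters for which the algorithm converges weakly on every consistent problem in a Hilbert space. They are described by one non-strict inequality. When it fails, the iterates can grow geometrically even if $S$ is a linear isometry. On the boundary, convergence holds although asymptotic regularity can fail. In particular, $x_{n+1}=\frac12(S^nx_n+Tx_n)$ converges weakly whenever $T$ is nonexpansive and shares a fixed point with $S$.

**MSC:** 47H05; 47H09; 47J25

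**Keywords:** asymptotically nonexpansive mapping; inverse-strongly monotone mapping; resolvent; sharp step size; weak convergence

## 1 Introduction

Weak convergence proofs for splitting methods usually have two parts. An energy inequality shows that the residuals tend to zero, and a demiclosedness principle then identifies the weak cluster points. The restrictions on the parameters come from the first part. When an algorithm iterates a single operator, a plane rotation often shows that these restrictions are necessary.

The algorithm of Cho, Li and Kang [1] averages forward-backward steps with a power $S^n$ that changes at every iteration. A fixed rotation $S$ does not stay in the worst position relative to the other operators, so the true range of parameters is less clear.

In this paper, we find that range for constant parameters, when $S$ is asymptotically nonexpansive and satisfies the usual summability condition. Outside the range, we construct geometrically divergent orbits. Inside it, and on its whole boundary, we prove weak convergence. At the step sizes $2\alpha_m$, which are excluded in [1], the residuals need not tend to zero. Convergence then comes from a new principle: a sequence which asymptotically follows both $T$ and the powers $S^n$, and whose distance to each common fixed point converges, is weakly convergent, provided that such a point exists.

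Section 2 reviews earlier results and collects the tools. Section 3 contains the convergence principle, the convergence theorem, the counterexample and their consequences.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(S)$ is the fixed point set of $S$. A mapping $S:C\to C$ is *asymptotically nonexpansive* [2] if there are $\mu_n\ge1$ with $\mu_n\to1$ and
$$\|S^nx-S^ny\|\le\mu_n\|x-y\|,\quad\forall x,y\in C,\ n\ge1.$$
It is *asymptotically $\kappa$-strictly pseudocontractive*, where $0\le\kappa<1$, if instead
$$\|S^nx-S^ny\|^2\le\mu_n\|x-y\|^2+\kappa\|(x-S^nx)-(y-S^ny)\|^2.$$
A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
Equivalently, $I-2\alpha A$ is nonexpansive.

Let $B$ be maximal monotone with domain in $C$, and put $J_r=(I+rB)^{-1}$. The mapping $J_r(I-rA):C\to C$ has fixed point set $(A+B)^{-1}(0)$ for every $r>0$, and it is nonexpansive for $r\le2\alpha$; see [3].

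Schu [4] and Tan and Xu [5] proved weak convergence theorems for the iteration
$$x_{n+1}=(1-t_n)x_n+t_nS^nx_n,\tag{2.1}$$
where $\sum(\mu_n-1)<\infty$ and $t_n$ stays away from $0$ and $1$.

In [1], Cho, Li and Kang considered $\alpha_m$-inverse-strongly monotone mappings $A_m:C\to H$ and maximal monotone operators $B_m$ with domains in $C$, for $2\le m\le N$. They assumed that
$$\mathcal F=F(S)\cap\bigcap_{m=2}^N(A_m+B_m)^{-1}(0)\ne\emptyset,$$
and introduced the iteration
$$x_{n+1}=\alpha_{n,1}\bigl(\beta_nx_n+(1-\beta_n)S^nx_n\bigr)+\sum_{m=2}^N\alpha_{n,m}(I+r_{n,m}B_m)^{-1}(x_n-r_{n,m}A_mx_n),\tag{2.2}$$
where $x_1\in C$ and the positive weights $\alpha_{n,m}$ sum to $1$. For an asymptotically $\kappa$-strictly pseudocontractive $S$ with $\sum(\mu_n-1)<\infty$, they obtained weak convergence to a point of $\mathcal F$ when the weights stay away from zero and
$$\kappa\le\beta_n\le b<1,\qquad 0<c\le r_{n,m}\le d<2\alpha_m.$$
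(The lower bound on $\alpha_{n,1}$ is omitted from their Theorem 3.1 but is used in its proof.) Their Corollary 3.3 treats an asymptotically nonexpansive $S$ with $\beta_n=0$.

The forward-backward mapping is averaged with constant $2\alpha/(4\alpha-r)$ for $r<2\alpha$; see Combettes and Yamada [6]. The corresponding inequality holds for all $r<4\alpha$; see Giselsson [7] and Bartz, Dao and Phan [8]. This suggests the quantities
$$\rho_{n,m}=\frac{r_{n,m}}{2\alpha_m},\qquad \Theta_n=\alpha_{n,1}(1-\beta_n)+\sum_{m=2}^N\frac{\alpha_{n,m}}{2-\rho_{n,m}}.\tag{2.3}$$
We put $\Theta_n=\infty$ if some $\rho_{n,m}\ge2$.

Convergence under $\sup_n\Theta_n<1$ is a routine combination of [1] and [6–8]. The contributions here are the boundary case and the necessity of $\Theta_n\le1$ for constant parameters. We know of no earlier result which covers either.

We need the following lemmas.

**Lemma 2.1** (Opial; see [3]) *Let $F\subset H$ be nonempty. If $\lim\|x_n-p\|$ exists for every $p\in F$ and all weak cluster points of $\{x_n\}$ belong to $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

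**Lemma 2.2** [3] *Suppose that nonnegative sequences satisfy $a_{n+1}\le(1+b_n)a_n-c_n$ and $\sum b_n<\infty$. Then $\{a_n\}$ converges and $\sum c_n<\infty$.*

**Lemma 2.3** (Kirszbraun and Valentine [9]) *A Lipschitz mapping from a subset of $H$ into $H$ extends to all of $H$ with the same constant.*

Part (a) of the next lemma is the known averagedness inequality. Part (b) describes when it is nearly an equality.

**Lemma 2.4** *Let $A$ and $B$ be as above, $p\in(A+B)^{-1}(0)$, and $T_r=J_r(I-rA)$. For $x\in C$ and $0<r<4\alpha$, put*
$$\rho=\frac r{2\alpha},\qquad d=x-T_rx,\qquad\Delta=\langle d,x-p\rangle-\frac{2-\rho}2\|d\|^2.$$

(a) *We have $\Delta\ge0$ and $\|x-(2-\rho)d-p\|^2=\|x-p\|^2-2(2-\rho)\Delta$.*

(b) *Along any sequence for which $x$ is bounded, $r$ stays away from zero and $\Delta\to0$, we have $(1-\rho)d\to0$.*

(c) *We have $\|T_rx-T_{2\alpha}x\|\le|1-1/\rho|\,\|d\|$.*

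*Proof* Take $p=0$, and put $u=T_rx$, $v=r(Ax-Ap)$ and $e=v-\rho d$. The assumptions on $A$ and $B$ give
$$\Delta_1=\langle v,x\rangle-\frac{\|v\|^2}{2\rho}\ge0,\qquad\Delta_2=\langle d-v,u\rangle\ge0.$$
Expansion shows that
$$\Delta=\Delta_1+\Delta_2+\frac{\|e\|^2}{2\rho},\qquad \frac{\rho(1-\rho)}2\|d\|^2=\Delta_1-\rho\Delta-\langle e,u\rangle+\frac{\|e\|^2}{2\rho}.$$
The first identity gives $\Delta\ge0$, and the equality in (a) is immediate. If $\Delta\to0$, then $\Delta_1\to0$ and $e\to0$. Since $\|u\|\le5\|x\|$, the second identity gives (b). Finally, $u=J_{2\alpha}(u+d/\rho-2\alpha Ax)$, and $J_{2\alpha}$ is nonexpansive. This gives (c). □

We also use ultrapowers [10]. Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. The Hilbert space $\widetilde H$ consists of the classes $[u_n]$ of bounded sequences in $H$, with inner product $\lim_{\mathcal U}\langle u_n,v_n\rangle$. Constant sequences identify $H$ with a subspace of $\widetilde H$. The orthogonal projection $P$ onto $H$ takes $[u_n]$ to its weak limit along $\mathcal U$. Thus
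$$\|X-y\|^2=\|X-PX\|^2+\|PX-y\|^2,\quad\forall X\in\widetilde H,\ y\in H.\tag{2.4}$$
Let $\widetilde C$ be the set of classes of bounded sequences in $C$. Then $P\widetilde C=C$, and Lipschitz self-mappings of $C$ act termwise on $\widetilde C$ with the same constants.

## 3 Main results

**Theorem 3.1** *Let $S:C\to C$ be asymptotically nonexpansive and $T:C\to C$ nonexpansive, with $F=F(S)\cap F(T)\ne\emptyset$. Let $\{x_n\}\subset C$ be such that $\lim\|x_n-p\|$ exists for every $p\in F$, and*
$$\|x_{n+1}-Tx_n\|\to0,\qquad\|x_{n+1}-S^nx_n\|\to0.\tag{3.1}$$
*Then $\{x_n\}$ converges weakly to a point of $F$.*

The proof compares two effects. The first relation in (3.1) makes correlations between iterates asymptotically independent of time. The second makes any part of a weak limit that does not come from periodic points of $S$ produce extra correlation at certain times.

Several tools are borrowed. Step 3 combines the almost-orbits of Miyadera and Kobayasi [11] with a limiting inner product in the manner of Sz.-Nagy [12]. The fixed point argument in Step 4 comes from nonlinear ergodic theory [13]. Step 6 uses a van der Corput type argument.

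*Proof* Let $\omega$ be a weak cluster point of $\{x_n\}$. By Lemma 2.1, it suffices to prove that $\omega\in F$. Choose $\mathcal U$ along which $x_n$ tends weakly to $\omega$.

**Step 1. Reduction to an equality of two distances.**

Put $X_k=[x_{n+k}]$ and $y_k=PX_k$, so that $y_0=\omega$. For integers $j\ge1$ and $b$, define
$$S_{j,b}[u_n]=[S^{jn+b}u_n].$$
These mappings of $\widetilde C$ are nonexpansive, and their indices add under composition. They preserve the set $\operatorname{Per}=\bigcup_{q\ge1}F(S^q)\subset C$, because $n$ is constant modulo $q$ on a set in $\mathcal U$. By (3.1),
$$X_{k+1}=TX_k=S_{1,k}X_k,\qquad X_k=S_{k,k(k-1)/2}X_0\quad(k\ge1\text{ in the last formula}).\tag{3.2}$$

Put $d_k=\|X_k-y_k\|$ and $D_k=\operatorname{dist}(X_k,\operatorname{Per})$. By (2.4),
$$d_{k+j}^2+\|y_{k+j}-T^jy_k\|^2=\|T^jX_k-T^jy_k\|^2\le d_k^2.\tag{3.3}$$
Hence $d_k$ decreases to a limit $d$. By (3.2), $D_k$ decreases to a limit $D$, and clearly $D\ge d$. We claim that $D=d$.

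Assume the claim for the moment, and let $\varepsilon>0$. Choose $k_0$, $q$ and $f\in F(S^q)$ with $\|X_{k_0}-f\|^2\le d^2+\varepsilon^2$. Let $n_0$ be the residue of $n$ modulo $q$ along $\mathcal U$, and define
$$f_{k_0}=f,\qquad f_{k+1}=S^{n_0+k}f_k.$$
By (3.2) and (2.4), $\|y_k-f_k\|\le\varepsilon$ for $k\ge k_0$. The sequence $\{f_k\}$ has period $2q$. Each of the relations $f_{k+1}=f_k$ and $f_{k+1}=Sf_k$ holds infinitely often.

From (3.3),
$$\|y_{k+j+1}-y_{k+j}\|\le\|y_{k+1}-y_k\|+2(d_k^2-d^2)^{1/2}.$$
Taking large $k$ with $f_{k+1}=f_k$, we get $\limsup\|y_{k+1}-y_k\|\le2\varepsilon$. As $\varepsilon$ is arbitrary, $y_{k+1}-y_k\to0$. Periodicity now gives $\|f_k-f_l\|\le2\varepsilon$, and hence $\|y_k-y_l\|\le4\varepsilon$, for $k,l\ge k_0$.

Thus $y_k$ converges strongly to some $y\in C$. By (3.3), $Ty=y$. The relation $f_{k+1}=Sf_k$ gives $\|Sy-y\|\le(\mu_1+1)\varepsilon$, so $y\in F$. Consequently $\|X_k-y\|$ is independent of $k$, and
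$$d_0^2+\|\omega-y\|^2=\|X_0-y\|^2=\lim_k\|X_k-y\|^2=d^2\le d_0^2.$$
This shows that $\omega=y\in F$. It remains to prove the claim.

**Step 2. Normalization.**

Suppose that $D>d$. After a dilation, assume that $D\le1/2$. Put
$$c=D^2-d^2,\qquad\delta_1=c/4,\qquad\delta_2=\delta_1^{12}/256,$$
and fix $\eta>0$ and an integer $L$ such that
$$10\eta^{1/4}<\delta_2^3,\qquad L\ge1/\eta.\tag{3.4}$$

Choose $k_0$, $q$ and $f\in F(S^q)$ with
$$\|X_{k_0}-f\|^2\le D^2+\eta,\qquad d_{k_0}^2\le d^2+\eta.$$
We may increase $k_0$ if we move $f$ along its orbit. Hence we may suppose that $2q$ divides $n+k_0$ along $\mathcal U$. Replace $\mathcal U$ by its image under $n\mapsto n+k_0$, and translate $f$ to the origin. This leaves $d$ and $D$ unchanged. Now $k_0=0$, the mapping $R=S^q$ fixes $0$, and $2q$ divides $n$ along $\mathcal U$.

For $k\ge1$ and $a\in\mathbb Z$, put
$$Z_{k,a}=[R^{2kn+a}x_n],\qquad Y_{k,a}=PZ_{k,a}.$$
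By (3.2),
$$X_{2qk}=Z_{k,\,2qk^2-k}.\tag{3.5}$$
The mappings $S_{2qJ,qs}$ are nonexpansive, fix $0$ and preserve $\operatorname{Per}$. One of them takes $X_0$ to $Z_{k,a}$, and another takes $Z_{k,a}$ to $X_{2q(k+1)}$. Therefore
$$D^2\le\operatorname{dist}(Z_{k,a},\operatorname{Per})^2\le\|Z_{k,a}\|^2\le D^2+\eta<1.\tag{3.6}$$
Polarization then gives, for $J\ge1$ and $s\in\mathbb Z$,
$$\langle Z_{k+J,a+s},Z_{l+J,b+s}\rangle\ge\langle Z_{k,a},Z_{l,b}\rangle-\eta.\tag{3.7}$$

**Step 3. A linear model for $R$.**

Let $\mathcal O$ be the set of bounded sequences $u=(u_a)_{a\in\mathbb Z}$ in $\widetilde C$ such that
$$\epsilon_a(u):=\limsup_{b\to\infty}\|u_{a+b}-R^bu_a\|\to0\quad\text{as }a\to+\infty.$$
For $u,v\in\mathcal O$ and every $a$,
$$\limsup_{b\to\infty}\|u_b-v_b\|\le\|u_a-v_a\|+\epsilon_a(u)+\epsilon_a(v).\tag{3.8}$$
Hence $\|u_a-v_a\|$ converges as $a\to+\infty$. Since $0\in\mathcal O$, the formula $\langle u,v\rangle=\lim_a\langle u_a,v_a\rangle$ defines a semi-inner product on the span of $\mathcal O$. Let $\mathcal K$ be the resulting Hilbert space. The shift $(Vu)_a=u_{a+1}$ is a surjective linear isometry of $\mathcal K$.

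Put $\mathbf z_k=(Z_{k,a})_a$ and $\mathbf y_k=(Y_{k,a})_a$. Clearly $\mathbf z_k\in\mathcal O$. With $p_a=\|Z_{k,a}-Y_{k,a}\|$, (2.4) gives
$$p_{a+b}^2+\|Y_{k,a+b}-R^bY_{k,a}\|^2\le\mu_{qb}^2p_a^2,\quad b\ge1.$$
It follows that $p_a$ converges to its infimum and that $\mathbf y_k\in\mathcal O$. By (3.5), this infimum is at most $d_{2qk}$. Thus
$$c-\eta\le\|\mathbf y_k\|^2\le\|\mathbf z_k\|^2\le1.\tag{3.9}$$

For $J\ge1$, let $W_J$ be the termwise action of $S_{2qJ,0}$ on $\mathcal O$. It maps $\mathcal O$ into itself, is nonexpansive, fixes $0$, commutes with $V$, and takes $\mathbf z_k$ to $\mathbf z_{k+J}$. If $u,v\in\mathcal O$ have all their terms in $C$, then
$$\|(W_Ju)_a-(W_Jv)_a\|=\lim_{\mathcal U}\|R^{2Jn}u_a-R^{2Jn}v_a\|\ge\|u-v\|-\epsilon_a(u)-\epsilon_a(v).$$
So $W_J$ preserves distances and inner products of such elements. Its restriction to them extends to a linear isometry on their span, also denoted by $W_J$, which commutes with $V$. By polarization and (3.6),
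$$\langle V^b\mathbf z_{k+J},W_JV^{b'}\mathbf y_l\rangle\ge\langle V^b\mathbf z_k,V^{b'}\mathbf y_l\rangle-\eta=\langle V^b\mathbf y_k,V^{b'}\mathbf y_l\rangle-\eta.\tag{3.10}$$

**Step 4. The periodic part of $\mathbf y_k$ is small.**

Fix $Q\ge1$, and let $\Pi_Q$ be the orthogonal projection onto $\ker(V^Q-I)$. By von Neumann's mean ergodic theorem, it is the strong limit of $h^{-1}\sum_{b=1}^hV^{Qb}$. We show that
$$\limsup_{k\to\infty}\|\Pi_Q\mathbf y_k\|\le3\sqrt\eta.\tag{3.11}$$

Put $\theta_k=\|\Pi_Q\mathbf z_k\|^2$. Averaging (3.7) gives $\theta_l\ge\theta_k-\eta$ for $l>k$. Hence $\limsup(\theta_k-\theta_{k-1})\le\eta$.

Fix $k\ge2$ and a Banach limit $\Lambda$. Define $G\in\widetilde H$ by $\langle G,X\rangle=\Lambda_b\langle Z_{k,Qb},X\rangle$. Then $f=PG\in C$, and for a constant $\gamma$,
$$\Lambda_b\|Z_{k,Qb}-y\|^2=\gamma+\|y-f\|^2,\quad\forall y\in H.$$
Taking $y=R^{Qi}f$ and using shift invariance, we obtain
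$$\gamma+\|R^{Qi}f-f\|^2\le\mu_{qQi}^2\gamma.$$
Thus $R^{Qi}f\to f$, and $R^Qf=f$ by continuity. Now (3.6) gives $\gamma\ge D^2$. Taking $y=0$, we get $\|f\|^2\le\eta$.

By (3.7),
$$\langle Z_{k,Qb},Z_{k,Qb'}\rangle\ge\langle V^{Qb}\mathbf z_{k-1},V^{Qb'}\mathbf z_{k-1}\rangle-\eta.$$
Applying $\Lambda$ in $b'$ yields $\langle Z_{k,Qb},G\rangle\ge\theta_{k-1}-\eta$ for every $b$.

Put $G_{a,h}=h^{-1}\sum_{b=1}^hZ_{k,Q(a+b)}$. As first $a\to\infty$ and then $h\to\infty$,
$$\|G_{a,h}\|^2\to\theta_k,\qquad\|PG_{a,h}\|\to\|\Pi_Q\mathbf y_k\|.$$
Since $G$ is also the weak Banach limit of $G_{a,h}$ in $a$, we have $\|G\|^2\le\theta_k$. Expanding $\|G_{a,h}-G\|^2$, we conclude that
$$\|\Pi_Q\mathbf y_k\|\le\|f\|+\sqrt{2(\theta_k-\theta_{k-1}+\eta)}.$$
This proves (3.11).

**Step 5. An upper bound supplied by $T$.**

Let $M$ be a positive even integer. We show that, for all sufficiently large $k$,
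$$\limsup_{a\to\infty}\Bigl\|\frac1L\sum_{r=0}^{L-1}V^{rM(4qa-1)}\mathbf y_{k+rM}\Bigr\|\le3\eta^{1/4}.\tag{3.12}$$

By (3.2), both $\|X_{2qi}\|$ and $\|X_{2q(i+j)}-X_{2qi}\|$ are nonincreasing in $i$. The second assertion is where we use $T$. Hence
$$\ell_j=\lim_{i\to\infty}\langle X_{2q(i+j)},X_{2qi}\rangle$$
exists. For even $j$, the second indices in (3.5) at $a+j/2$ and $a-j/2$ differ by $j(4qa-1)$. So (3.7) gives, as $a\to\infty$ and uniformly in $i\ge1$,
$$\langle V^{j(4qa-1)}\mathbf z_{i+j},\mathbf z_i\rangle\ \begin{cases}\le\ell_j+\eta+o(1),&i<a-j/2,\\ \ge\ell_j-\eta-o(1),&i>a-j/2.\end{cases}\tag{3.13}$$

Put $Q=8qLM\,(LM)!$. By (3.11), for all sufficiently large $k$ we have $\|\Pi_Q\mathbf y_{k+rM}\|<4\sqrt\eta$ for $0\le r<L$. Fix such a $k$, and let
$$E=\phi_h(V),\qquad\phi_h(z)=\frac1h\sum_{b=1}^hz^{-Qb}.$$

The numbers $\|\mathbf z_i\|$ and $\|V^b\mathbf z_i-\mathbf z_i\|$ are nonincreasing in $i$. Thus $\lim_i\langle V^b\mathbf z_i,\mathbf z_i\rangle$ exists and is a positive definite function of $b$. By Herglotz's theorem, it is the Fourier transform of a finite positive measure $\sigma$ on the unit circle. Therefore
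$$\lim_i\|(E-E^*)\mathbf z_i\|^2=\int|\phi_h-\overline{\phi_h}|^2\,d\sigma.$$
This tends to zero as $h\to\infty$, by dominated convergence. Choose $h$ such that
$$\lim_i\|(E-E^*)\mathbf z_i\|\le\eta,\qquad\|E^*\mathbf y_{k+rM}\|\le4\sqrt\eta\quad(0\le r<L).$$

For large $a$, put
$$e_r=V^{rM(4qa-1)}\mathbf z_{a-2LM+rM},\qquad e=\frac1L\sum_{r=0}^{L-1}e_r.$$
Let $r>r'$, $j=(r-r')M$ and $i=a-2LM+r'M$. Since $i<a-j/2$, the first line of (3.13) gives
$$\langle e_r,e_{r'}\rangle\le\ell_j+\eta+o(1).$$
For $1\le b\le h$, the number $a'=a-Qb/(4qj)$ is an integer with $a'\le a-2LM\le i$. The second line of (3.13), with $a'$ in place of $a$, gives
$$\langle V^{-Qb}e_r,e_{r'}\rangle\ge\ell_j-\eta-o(1).$$
Hence $\langle(I-E)e_r,e_{r'}\rangle\le2\eta+o(1)$. By the choice of $h$, the same estimate holds for $r<r'$ with $3\eta$ in place of $2\eta$. The diagonal terms are at most $2$. Since $\|E\|\le1$,
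$$\|(I-E)e\|^2\le2\langle(I-E)e,e\rangle\le\frac4L+6\eta+o(1)\le10\eta+o(1).$$

Let $t$ be the vector inside the norm in (3.12), and put $J=a-2LM-k$. By (3.10),
$$\|t\|^2-\eta\le\langle e,W_Jt\rangle\le\|(I-E)e\|+\|E^*t\|\le\sqrt{10\eta}+4\sqrt\eta+o(1).$$
Thus $\limsup\|t\|^2\le9\sqrt\eta$, which is (3.12).

**Step 6. A lower bound supplied by the original iterates.**

Call a polynomial a *mean* if its coefficients are nonnegative and sum to $1$. Let $g(z)=\sum g_bz^b$ and $\pi(z)=\sum_{k=1}^K\pi_kz^k$ be means, and let $\delta\ge3\eta$. We prove the following assertion. If
$$\sum_k\pi_k\|g(V)\mathbf y_k\|^2\ge2\delta,$$
then there are positive multiples $\nu,\nu'$ of $4q$, with $\nu'-2\nu$ arbitrarily large, such that
$$\Bigl\|\pi(V^{\nu'-\nu})\sum_k\pi_kV^{-k\nu}g(V)\mathbf y_k\Bigr\|\ge\frac{\delta^3}2.\tag{3.14}$$

Fix $a\ge0$ such that
$$\Bigl\|\sum_bg_bY_{k,a+b}\Bigr\|^2>\|g(V)\mathbf y_k\|^2-\eta,\quad 1\le k\le K.$$
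We now regard each individual iterate $x_n$ as a point of $C\subset\widetilde C$. Since $Y_{k,a+b}$ is the weak limit of $R^{2kn+a+b}x_n$ along $\mathcal U$, for all $n$ in a set belonging to $\mathcal U$ we have
$$\sum_{b,b'}g_bg_{b'}\langle Z_{k,a+b},R^{2kn+a+b'}x_n\rangle\ge\|g(V)\mathbf y_k\|^2-\eta.$$

Apply $R^{2(K+1-k)n}$ to both entries of each inner product. Its Lipschitz constant tends to $1$. By (3.6), each squared norm decreases by at most $\eta+o(1)$ along $\mathcal U$, and therefore so does each inner product. The average of the second entries becomes
$$\sum_{b'}g_{b'}R^{2(K+1)n+a+b'}x_n.$$
This vector lies in $H$ and does not depend on $k$. Its norm is at most $1$ for all $n$ in a set belonging to $\mathcal U$. Averaging over $k$, we get
$$\Bigl\|\sum_{k,b}\pi_kg_bY_{k,\,2(K+1-k)n+a+b}\Bigr\|\ge2\delta-2\eta-o(1).$$
By (3.8) and polarization,
$$\langle V^s\mathbf y_k,V^{s'}\mathbf y_l\rangle\ge\langle Y_{k,s},Y_{l,s'}\rangle-o(1)\quad\text{as }s,s'\to\infty.$$
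Consequently the vectors $\zeta_\nu=\sum_k\pi_kV^{-k\nu}g(V)\mathbf y_k$ satisfy $\|\zeta_\nu\|\ge\delta$ for infinitely many $\nu=2n$ divisible by $4q$.

Choose $m\ge2/\delta^2$ such integers $\nu_1,\dots,\nu_m$, with $\nu_1$ as large as desired and $\nu_{i+1}\ge3\nu_i$. Put $u_i=\zeta_{\nu_i}/\|\zeta_{\nu_i}\|$. Then
$$m\delta\le\sum_k\pi_k\Bigl\langle g(V)\mathbf y_k,\sum_iV^{k\nu_i}u_i\Bigr\rangle.$$
The Cauchy-Schwarz inequality yields
$$m^2\delta^2\le m+2\sum_{i<i'}\langle\pi(V^{\nu_{i'}-\nu_i})u_{i'},u_i\rangle.$$
One of these inner products is at least $\delta^2/2$. A polynomial in $V$ is a normal operator, so $\|\pi(V^{\nu_{i'}-\nu_i})u_i\|\ge\delta^2/2$ for that pair. This proves (3.14).

**Step 7. The contradiction.**

We use Step 6 twice. In an ultrapower of $\mathcal K$ with index $J$, put
$$\xi=[\mathbf z_J],\qquad v_k=[W_{J-k}\mathbf y_k].$$
For every mean $g$, Step 3 gives
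$$\|g(V)v_k\|=\|g(V)\mathbf y_k\|,\qquad\langle g(V)\xi,g(V)v_k\rangle\ge\|g(V)\mathbf y_k\|^2-\eta.\tag{3.15}$$
Let $v$ be a weak cluster point of $K^{-1}\sum_{k=1}^Kv_k$. Apply Mazur's lemma to these averages with $K\ge L/\eta$. We obtain a mean $\pi(z)=\sum_{k\ge1}\pi_kz^k$ such that
$$\eta/L\ge\pi_1\ge\pi_2\ge\cdots,\qquad\Bigl\|\sum_k\pi_kv_k-v\Bigr\|\le\eta.$$

By (3.9), Step 6 applies to $\pi$, the constant mean $1$, and $\delta=\delta_1$. Fix the resulting positive even integer $M=\nu'-\nu$, and put $g(z)=\pi(z^M)$. By (3.14) and convexity,
$$\sum_k\pi_k\|g(V)\mathbf y_k\|^2\ge\delta_1^6/4.$$
Now (3.15) gives
$$\|g(V)v\|\ge\langle g(V)\xi,g(V)v\rangle\ge\delta_1^6/4-2\eta\ge\delta_1^6/8.$$
By weak lower semicontinuity, convexity and (3.15), there are arbitrarily large $K$ such that
$$\frac1K\sum_{k=1}^K\|g(V)\mathbf y_k\|^2\ge2\delta_2.$$
Here $g$ and $M$ do not depend on $K$.

For such a $K$, apply Step 6 to $g$, the uniform mean on $\{1,\dots,K\}$, and $\delta=\delta_2$. We obtain new integers $\nu,\nu'$, with $\nu'-2\nu=4qa$ and $a$ arbitrarily large, such that
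$$\Bigl\|\frac1{K^2}\sum_s\sum_{k,l=1}^K\pi_sV^{sM+l(\nu'-\nu)-k\nu}\mathbf y_k\Bigr\|\ge\frac{\delta_2^3}2.$$

For $0\le r<L$, consider the substitution
$$(s,l,k)\mapsto(s-r,\ l+rM,\ k+rM).$$
It increases the exponent of $V$ by $rM(4qa-1)$. It changes the weights, extended by zero to $\mathbb Z^3$, by at most
$$2r\pi_1+\frac{4rM}K\le2\eta+\frac{4LM}K$$
in the $\ell^1$ norm. Averaging over $r$, we find that
$$\frac{\delta_2^3}2\le2\eta+\frac{4LM}K+\frac1K\sum_{k=1}^K\Bigl\|\frac1L\sum_{r=0}^{L-1}V^{rM(4qa-1)}\mathbf y_{k+rM}\Bigr\|.$$
Let first $a$ and then $K$ tend to infinity through admissible values. By (3.12),
$$\delta_2^3/2\le2\eta+3\eta^{1/4}\le5\eta^{1/4}.$$
This contradicts (3.4). Hence $D=d$, and the theorem follows. □

We now apply this principle to (2.2). The parameters may vary with $n$.

**Theorem 3.2** *Let $S:C\to C$ be asymptotically nonexpansive with $\sum(\mu_n-1)<\infty$. Let $N\ge2$, let $A_m$ and $B_m$ be as in Section 2, and suppose that $\mathcal F\ne\emptyset$. Assume that, for some constants $a,b,c$ and all $n$,*

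(a) *$\sum_{m=1}^N\alpha_{n,m}=1$ and $\alpha_{n,m}\ge a>0$ for $1\le m\le N$;*

(b) *$0\le\beta_n\le b<1$;*

(c) *$r_{n,m}\ge c>0$ for $2\le m\le N$;*

(d) *$\Theta_n\le1$.*

*Then the sequence generated by (2.2) converges weakly to a point of $\mathcal F$.*

*Proof* For $m\ge2$, put
$$d_{n,m}=x_n-(I+r_{n,m}B_m)^{-1}(x_n-r_{n,m}A_mx_n).$$
Then $x_{n+1}=\sum_{m=0}^N\lambda_{n,m}z_{n,m}$, where
$$\begin{aligned}
\lambda_{n,0}&=1-\Theta_n,&z_{n,0}&=x_n,\\
\lambda_{n,1}&=\alpha_{n,1}(1-\beta_n),&z_{n,1}&=S^nx_n,\\
\lambda_{n,m}&=\frac{\alpha_{n,m}}{2-\rho_{n,m}},&z_{n,m}&=x_n-(2-\rho_{n,m})d_{n,m}\quad(m\ge2).
\end{aligned}$$
By (d), this is a convex combination. For $m\ge1$, its coefficients stay away from zero.

Fix $p\in\mathcal F$, and let $\Delta_{n,m}$ be the corresponding quantities of Lemma 2.4. Then
$$\begin{aligned}
\|x_{n+1}-p\|^2&=\sum_{m=0}^N\lambda_{n,m}\bigl(\|z_{n,m}-p\|^2-\|z_{n,m}-x_{n+1}\|^2\bigr)\\
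&\le\mu_n^2\|x_n-p\|^2-2\sum_{m=2}^N\alpha_{n,m}\Delta_{n,m}-\sum_{m=0}^N\lambda_{n,m}\|z_{n,m}-x_{n+1}\|^2.
\end{aligned}$$
By Lemmas 2.2 and 2.4(b), $\|x_n-p\|$ converges, and
$$z_{n,m}-x_{n+1}\to0\quad(m\ge1),\qquad(1-\rho_{n,m})d_{n,m}\to0\quad(m\ge2).\tag{3.16}$$

Let $T_m=(I+2\alpha_mB_m)^{-1}(I-2\alpha_mA_m)$. From (3.16) and Lemma 2.4(c), we obtain $x_{n+1}-T_mx_n\to0$. So (3.1) holds with $T=(N-1)^{-1}\sum_{m=2}^NT_m$. The mappings $T_m$ are nonexpansive and have a common fixed point, so $F(T)=\bigcap_mF(T_m)$; see [3]. The conclusion follows from Theorem 3.1. □

Next we show that (d) is necessary when the parameters are constant. Although no fixed plane rotation will do, the powers of one isometry can imitate a fixed rotation along a slowly moving vector. A small nonlinear perturbation of $A_2$ supplies the motion.

**Theorem 3.3** *Let $N\ge2$. Fix positive weights $w_1,\dots,w_N$ with sum $1$, a number $\beta\in[0,1)$, and positive numbers $\alpha_m,r_m$ for $2\le m\le N$. Suppose that the value $\Theta$ of (2.3) for these constant parameters belongs to $(1,\infty]$. Then, on a separable Hilbert space $C=H$, there are*

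- *a surjective linear isometry $S$,*
- *$\alpha_m$-inverse-strongly monotone mappings $A_m$, and*
- *bounded skew-adjoint linear operators $B_m$,*

*such that $0\in\mathcal F$ and some orbit of (2.2) satisfies $\|x_n\|\ge\lambda^n$ for all $n$, with $\lambda>1$.*

*Proof* Put $\rho_m=r_m/(2\alpha_m)$ and $\tau=w_1(1-\beta)$. By continuity, we can choose $0<\sigma_m<\min\{\rho_m,2\}$ so that, with $\theta_m=1/(2-\sigma_m)$,
$$1-\tau<s:=\sum_{m=2}^Nw_m\theta_m<1.$$
For small $\varepsilon\in(0,1)$, define the complex numbers
$$a_m=\sigma_m(1-e^{i\theta_m\varepsilon}),\qquad b_m=-i(1-\sigma_m)\theta_m\varepsilon.$$
Then $|1-a_m/\rho_m|<1$, and Taylor expansion gives
$$\frac{a_m+b_m}{1+b_m}=\theta_m(1-e^{i\varepsilon})+O(\varepsilon^3).$$
Put
$$\chi=1-\sum_{m=2}^Nw_m\frac{a_m+b_m}{1+b_m},\qquad\zeta=\chi-\tau(1-e^{i\varepsilon}).$$
We have
$$|\chi|^2=1+s(s-1)\varepsilon^2+O(\varepsilon^3),\qquad|\zeta|^2=1+(s+\tau)(s+\tau-1)\varepsilon^2+O(\varepsilon^3).$$
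Fix $\varepsilon$ so that $0<|\chi|<1<|\zeta|$.

Regard $H=L^2(\mathbb R;\mathbb C)\oplus\mathbb C$ as a real Hilbert space, and define
$$S(f,z)=\bigl(t\mapsto e^{i\varepsilon e^{-t}}f(t),\ z\bigr),\qquad r_mB_m=b_mI.$$
Set $r_mA_m=a_mI$ for $m\ge3$, and
$$r_2A_2=a_2I-\frac{1+b_2}{w_2}G,$$
where $G$ is still to be chosen and $G(0)=0$. For $m\ge3$, the mapping $I-2\alpha_mA_m$ is nonexpansive. Since $|1-a_2/\rho_2|<1$, there is $\gamma>0$ such that $I-2\alpha_2A_2$ is nonexpansive whenever $G$ is $2\gamma$-Lipschitz. For every such $G$, the operators have the required properties, and (2.2) becomes
$$x_{n+1}=(\chi-\tau)x_n+\tau S^nx_n+G(x_n).\tag{3.17}$$

Put $\delta=\gamma(1-|\zeta|^{-1})/2$ and, for a constant $K>0$,
$$\psi_n=\delta^{-1/2}\mathbf 1_{[\log n,\,\log n+\delta]},\qquad x_n=(\zeta^n\psi_n,K\chi^n).$$
Then $\|\psi_n\|=1$ and $\|\psi_{n+1}-\psi_n\|\to0$. On the support of $\psi_n$, we have $|e^{i\varepsilon ne^{-t}}-e^{i\varepsilon}|\le\delta$. Thus the vectors
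$$\begin{aligned}
e_n&=x_{n+1}-(\chi-\tau)x_n-\tau S^nx_n\\
&=\Bigl(\zeta^{n+1}(\psi_{n+1}-\psi_n)+\tau\zeta^n(e^{i\varepsilon}-e^{i\varepsilon ne^{-t}})\psi_n,\ 0\Bigr)
\end{aligned}$$
do not depend on $K$, and $\|e_n\|\le2\delta|\zeta|^n$ for all sufficiently large $n$.

Put $x_0=e_0=0$. For $n\ge1$ and $l\ge0$ with $l\ne n$,
$$\|x_n-x_l\|\ge\max\bigl\{(1-|\zeta|^{-1})|\zeta|^n,\ K(1-|\chi|)|\chi|^n\bigr\}.$$
The first bound gives $\|e_n\|\le\gamma\|x_n-x_l\|$ for large $n$. If $K$ is large enough, the second gives the same inequality for the finitely many remaining $n$.

Hence $x_n\mapsto e_n$, $n\ge0$, is $2\gamma$-Lipschitz. Let $G$ be an extension given by Lemma 2.3. Then $\{x_n\}_{n\ge1}$ satisfies (3.17), and $\|x_n\|\ge|\zeta|^n$. □

Theorems 3.2 and 3.3 together give the exact range.

**Corollary 3.4** *Fix constant parameters $w_m,\beta,\alpha_m,r_m$ as in Theorem 3.3, with no assumption on $\Theta$. The following are equivalent.*

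(i) *In every Hilbert space, every orbit of (2.2) converges weakly to a point of $\mathcal F$ whenever $S$, $A_m$ and $B_m$ satisfy the assumptions of Theorem 3.2.*

(ii) *We have $r_m<4\alpha_m$ for all $m$, and*
$$w_1(1-\beta)+\sum_{m=2}^N\frac{2\alpha_mw_m}{4\alpha_m-r_m}\le1.$$

*In particular, if $\beta=0$ and all the ratios $r_m/\alpha_m$ are equal, then (i) holds exactly when $r_m\le2\alpha_m$.*

Thus the step size bound in [1, Corollary 3.3] can be attained, but it cannot be raised simultaneously for all $m$, whatever the constant weights are.

At the endpoint, Theorem 3.2 contains the following statement about two mappings.

**Corollary 3.5** *Let $S:C\to C$ be asymptotically nonexpansive with $\sum(\mu_n-1)<\infty$, and let $T:C\to C$ be nonexpansive, with $F(S)\cap F(T)\ne\emptyset$. If $0<a\le t_n\le1-a$, then*
$$x_1\in C,\qquad x_{n+1}=t_nS^nx_n+(1-t_n)Tx_n$$
*converges weakly to a common fixed point of $S$ and $T$.*

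*Proof* In Theorem 3.2, take $N=2$, $\beta_n=0$, $A_2=I-T$, $\alpha_2=1/2$ and $r_{n,2}=1$, and let $B_2$ be the normal cone operator of $C$. □

For $T=I$, this is the Hilbert space case of the theorems on (2.1). For general $T$, the usual proof is unavailable, as the next example shows.

**Example 3.6** Let $Se_j=e_{j+1}$ on $\ell^2$, and put $x_n=e_{1+n(n-1)/2}$. Let $T$ be the linear isometry which sends $x_n$ to $x_{n+1}$ and fixes the other basis vectors. Then $S^nx_n=Tx_n=x_{n+1}$, so $\{x_n\}$ is an orbit in Corollary 3.5. It converges weakly to $0$, but
$$\|x_n-Sx_n\|=\|x_n-Tx_n\|=\|x_{n+1}-x_n\|=\sqrt2,\quad\forall n\ge1.$$
The powers are also essential. If $S^n$ is replaced by $S$ in Corollary 3.5, then $S=T=-I$ gives $x_{n+1}=-x_n$.

**Remark 3.7** Let $S$ be asymptotically $\kappa$-strictly pseudocontractive with $\sum(\mu_n-1)<\infty$. Replace $1-\beta_n$ in (2.3) by $(1-\beta_n)/(1-\kappa)$. Theorem 3.2 remains true under the additional assumption that $\inf_n|r_{n,m}-2\alpha_m|>0$ for at least one $m$.

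Indeed, the proof of (3.16) applies with $z_{n,1}=\kappa x_n+(1-\kappa)S^nx_n$, since $\|z_{n,1}-p\|^2\le\mu_n\|x_n-p\|^2$. The additional assumption and (3.16) give $x_{n+1}-x_n\to0$. Hence $x_n-S^nx_n\to0$, and $x_n-T_mx_n\to0$ for every $m$. By [1, Lemma 2.4], $S$ is uniformly Lipschitz, so $x_n-Sx_n\to0$, and $I-S$ is demiclosed at zero. Each $I-T_m$ is also demiclosed, so Lemma 2.1 applies.

This range contains that of [1]. For $\kappa>0$, we have neither proved that it is sharp nor removed the additional assumption.
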